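\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bv}{\bm{v}}
\newcommand{\vmu}{\bm{\mu}}

\title{Minimax Optimal Combinatorial Bandits for Resource Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a decision maker who splits a budget $Q$ among $K$ resources in each of $T$ rounds. Every resource receives one of $N$ budget levels and returns a random reward with an unknown distribution. Zuo and Joe-Wong bounded the regret of this problem by $O(\sqrt{QKNT\ln T})$ and left its optimal order open. We determine the minimax regret up to universal constants, for every $K$, $Q$ and $T$ and every finite set of levels. When the levels are $0,1,\dots,Q$ and $T\ge\max\{K,Q\}$, it is $\Theta\big(\sqrt{KQT(1+\ln\min\{K,Q\})}\big)$. This saves a factor of at least $\sqrt{N}$ and shows that the remaining logarithm is necessary. Our algorithm does not know $T$ and calls an approximation oracle once per round. We also reduce the coefficient of $\ln T$ in the distribution-dependent bound.
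\end{abstract}

\section{Introduction}\label{sec:intro}

Dividing a limited budget among competing users is a routine task in computing and communication systems. The benefit that a user draws from a given share is often unknown, and it must be learned while the budget is being spent. Zuo and Joe-Wong~\cite{zuo} modeled this task, with arbitrary reward functions, as a combinatorial multi-armed bandit (CMAB) in which giving $a$ units to resource $k$ is a base arm $(k,a)$. Their main theorem concerns Discrete Resource Allocation (DRA) with $K$ resources, budget $Q$ and levels $0,\dots,N-1$. It bounds the regret of their CUCB-DRA algorithm by
\begin{equation}\label{eq:old}
\sum_{(k,a)}\frac{48\,Q\ln T}{\Delta^{k,a}_{\min}}
\qquad\text{and}\qquad
14\sqrt{QKNT\ln T},
\end{equation}
plus terms that do not depend on $T$. Here $\Delta^{k,a}_{\min}$ is the smallest positive gap of an allocation that uses $(k,a)$. (Their smoothness constant $B$ equals $1$, since rewards add up.)

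In this paper, we show that the factor $Q$ in both bounds can be replaced, level by level, with the \emph{capacity} $c_a=\min\{K,Q/a\}$. Up to rounding, this is the number of resources that can receive level $a$ at the same time. The product $QN$ then becomes the harmonic sum $\sum_a c_a$, and we also remove $\ln T$ from the second bound. A matching lower bound holds at every horizon. For example, if $K=Q=N-1=n\ge2$ and $T\ge n$, then Eq.~\eqref{eq:old} gives $O(n^{3/2}\sqrt{T\ln T})$ and the optimal bound for general semi-bandits~\cite{abl} gives $O(n^{3/2}\sqrt T)$. We prove that the minimax regret is $\Theta(n\sqrt{T\ln n})$.

We give two algorithms. MOSS-DRA estimates expensive levels less accurately than cheap ones. It attains the minimax rate with the same offline oracle as CUCB-DRA, even if the resources are dependent. PE-DRA is meant for independent resources and exact optimization. It keeps the minimax rate and, when the optimum is unique, removes the factor $Q$ from the coefficient of $\ln T$ altogether.

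Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} states the problem. Section~\ref{sec:discrete} presents MOSS-DRA, Section~\ref{sec:lower} the lower bounds, and Section~\ref{sec:indep} PE-DRA. We close with open questions in Section~\ref{sec:conclusion}. All proofs are in the appendix.

\section{Related Work}\label{sec:related}

Most work on online resource allocation restricts the reward functions. They are linear up to a cutoff in~\cite{lcs}, concave in~\cite{fontaine}, monotone and Lipschitz in~\cite{xu}, and generated by censoring models in~\cite{verma,bachoc,montanari}. General rewards were treated in~\cite{zuo}, which lists lower bounds as future work, and \cite{gupta} reduces the regret by modeling correlations between levels. We know of no earlier matching bounds for the general model with a binding budget.

Results on general semi-bandits also apply to DRA, which has $KN$ base arms and $K$ arms per action. They give $O(K\sqrt{NT\ln T})$ for CUCB~\cite{kveton,wang} and $O(K\sqrt{NT})$ for mirror descent~\cite{abl}. The lower bounds in~\cite{kveton,abl} use other action sets, and our results show that they do not carry over to DRA. For independent arms, \cite{combes,degenne} reduce the coefficient of $\ln T$ to $O(\ln^2K\sum_{k,a}1/\Delta^{k,a}_{\min})$. Their confidence parameters contain a term linear in $K$, so this does not improve the distribution-independent rate. The experimental design method of~\cite{wagenmaker} attains the coefficient $O(KN/\Delta_{\min})$. It also has a distribution-independent bound in terms of a Gaussian width of the action set. Evaluating this width for DRA might recover our rate up to logarithmic factors, but that method needs independent noise and exact optimization, and it supplies no lower bound for DRA.

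MOSS-DRA builds on the MOSS index~\cite{moss}. Arm-specific MOSS radii are due to Lattimore~\cite{pareto}, and our peeling argument follows his. CMOSS~\cite{cmoss} applied MOSS to semi-bandits with a cardinality constraint, losing a logarithm of the action size. Like that work, we sum the underestimation errors of the optimal arms. Our distribution-dependent proof uses the reverse amortization of~\cite{wang}. The lower bound combines the change of measure in~\cite{auer} with two-sided perturbations as in~\cite{pareto}. What is new is the tuning by capacity, the treatment of level $0$, and a prior that makes all scales of the budget hard at once.

\section{Problem Formulation}\label{sec:model}

We use the model of~\cite{zuo} with an arbitrary finite set of levels. We write $x_+=\max\{x,0\}$ and $\ln_+x=(\ln x)_+$.

\subsection{Offline Setting}

There are $K$ resources, a budget $Q>0$, and a set $\A\subset[0,Q]$ of $N\ge2$ levels with $0\in\A$. Let $\A_+=\A\setminus\{0\}$. The feasible allocations are
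\[
\X=\Big\{\ba\in\A^K:\ \sum_{k=1}^K a_k\le Q\Big\}.
\]
We speak of \emph{integer levels} if $\A=\{0,\dots,N-1\}$ and $Q$ is an integer with $N-1\le Q\le K(N-1)$. A larger budget would not change $\X$.

At level $a$, resource $k$ returns $f_k(a,X_k)\in[0,1]$, where $(X_1,\dots,X_K)$ has distribution $\bm D$. We say that the resources are \emph{independent} if the $X_k$ are. The set of base arms is $S=[K]\times\A$, and $\mu_{k,a}=\E f_k(a,X_k)$. For $\bv\in\mathbb R^S$, let $r(\ba,\bv)=\sum_k v_{k,a_k}$ and $\opt(\bv)=\max_{\ba\in\X}r(\ba,\bv)$.

For $\alpha,\beta\in(0,1]$, an $(\alpha,\beta)$-approximation oracle $\mathcal O$ takes $\bv\in[0,1]^S$ and returns some $\ba\in\X$. With probability at least $\beta$ on each call, conditionally on the past, it \emph{succeeds}, meaning that $r(\ba,\bv)\ge\alpha\,\opt(\bv)$. For integer levels, dynamic programming gives an exact oracle ($\alpha=\beta=1$) in time $O(KNQ)$.

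\subsection{Online Setting}

In round $t$, the learner selects $\ba_t\in\X$. A fresh vector $(X_{k,t})_k$ is drawn from $\bm D$, and the learner sees $f_k(a_{k,t},X_{k,t})$ for every $k$. The approximation regret is
\[
\Reg_{\alpha,\beta}(T)=\alpha\beta\,T\,\opt(\vmu)-\E\sum_{t=1}^T r(\ba_t,\vmu).
\]
We write $\Reg(T)$ when $\alpha=\beta=1$. The \emph{minimax regret} $\Reg^*(T)$ is the infimum over algorithms of the supremum of $\Reg(T)$ over instances with independent resources.

The gap of an allocation is $\Delta_{\ba}=(\alpha\,\opt(\vmu)-r(\ba,\vmu))_+$. Let $\Delta^{k,a}_{\min}$ be the smallest positive gap among $\ba\in\X$ with $a_k=a$, or $+\infty$ if there is none. Let $\Delta_{\min}=\min_{k,a}\Delta^{k,a}_{\min}$.

\section{Online Discrete Resource Allocation}\label{sec:discrete}

For $a\in\A_+$, let $c_a=\min\{K,Q/a\}\ge1$. Let $m=\max_{a\in\A_+}c_a$ and put $c_0=m$. A feasible allocation has at most $m$ positive coordinates, and $m=\min\{K,Q\}$ for integer levels. Define
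\begin{equation}\label{eq:psi}
\Gamma_b=\sum_{a\in\A_+,\,a\le b}c_a,\qquad
\Gamma=\sum_{a\in\A_+}c_a,\qquad
\Psi(T)=\max_{b\in\A_+}\ \min\Big\{Tc_b,\ \sqrt{KT\Gamma_b}\Big\}.
\end{equation}
We always have $\Psi(T)\le\sqrt{K\Gamma T}$, with equality once $T\ge K\Gamma$. At shorter horizons, the maximum over $b$ leaves out levels that are too expensive to learn.

For a horizon $H$, we give each level a tolerance, and each tolerance a confidence radius:
\[
\epsilon_a(H)=\frac{\Psi(H)}{Hc_a}\ \ (a\in\A_+),\qquad
\epsilon_0(H)=\frac1{\sqrt H},\qquad
\rho(s,\epsilon)=\sqrt{\frac2s\ln_+\frac1{s\epsilon^2}},
\]
with $\rho(0,\epsilon)=+\infty$. Above the fair share $Q/K$, the tolerance of a level is proportional to its cost. MOSS-DRA (Alg.~\ref{alg:moss}) forms indices from these radii. Before calling the oracle, it subtracts the exploration bonus of level $0$ from all indices of the same resource.

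\begin{algorithm}[t]
\caption{MOSS-DRA with offline oracle $\mathcal O$}\label{alg:moss}
\begin{algorithmic}[1]
\STATE \textbf{Input}: $K$, budget $Q$, levels $\A$, oracle $\mathcal O$.
\STATE Set the play count $T_{k,a}$ and the empirical mean $\hat\mu_{k,a}$ of every arm to $0$.
\FOR{$t=1,2,\dots$}
\STATE $H\leftarrow2^{\lfloor\log_2t\rfloor}$.
\STATE For all $(k,a)$, $\bar\mu_{k,a}\leftarrow\min\{1,\ \hat\mu_{k,a}+\rho(T_{k,a},\epsilon_a(H))\}$.
\STATE For all $(k,a)$, $v_{k,a}\leftarrow\bar\mu_{k,a}-\lambda_k$, where $\lambda_k=\bar\mu_{k,0}-\hat\mu_{k,0}\ge0$.
\STATE $\ba_t\leftarrow\mathcal O(\bv_+)$. For each $k$ with $v_{k,a_{k,t}}<0$, reset $a_{k,t}\leftarrow0$.
\STATE Play $\ba_t$ and update the counts and empirical means of the $K$ played arms.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
On every DRA instance, with independent or dependent resources, and for every $T\ge1$, MOSS-DRA satisfies
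\begin{enumerate}
\item the distribution-dependent bound
\[
\Reg_{\alpha,\beta}(T)\le\sum_{(k,a)\in S}\frac{48\,c_a\ln T}{\Delta^{k,a}_{\min}}+2KN+\frac{6000\,K(K+\Gamma)}{\Delta_{\min}};
\]
\item the distribution-independent bound
\[
\Reg_{\alpha,\beta}(T)\le84\,\Psi(T).
\]
\end{enumerate}
\end{theorem}

For integer levels, $c_a\le Q/\max\{a,1\}$. Part 1 therefore divides the coefficient of level $a$ in Eq.~\eqref{eq:old} by at least $\max\{a,1\}$, at the price of a larger term that does not depend on $T$. Part 2 has no additive term. The proof rests on the following properties of the tolerances. Property (b) bounds the loss from tolerated errors, and (c) bounds the cost of reaching the tolerances.

\begin{lemma}\label{lem:tol}
Let $H\ge1$ and $\epsilon_a=\epsilon_a(H)$.
\begin{enumerate}
\item[(a)] $\Psi(H)/\sqrt H$ is nondecreasing in $H$ and lies in $[m,\sqrt{K\Gamma}]$. In particular, $\epsilon_a\ge H^{-1/2}$ for all $a$.
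\item[(b)] Every $\ba\in\X$ satisfies $H\sum_{k:a_k>0}\epsilon_{a_k}\le2\Psi(H)$.
\item[(c)] $K\sum_{a\in\A_+:\,\epsilon_a<1}1/\epsilon_a\le\Psi(H)$.
\end{enumerate}
\end{lemma}

The shift $\lambda_k$ matters when $Q\ll K$ and $\alpha<1$. The proof of Eq.~\eqref{eq:old} counts at most $Q$ arms per allocation, but there are $K$ once level $0$ is included. To see the effect, take $Q=1$, $\A=\{0,1\}$ and $(\alpha,\beta)=(1/2,1)$. Let arm $(1,1)$ always pay $1$ and all other arms pay $0$. CUCB-DRA uses the radius $\sqrt{1.5\ln t/T_{k,a}}$. Once all arms have been tried, and while $t\le K^2/4$, the all-zero allocation has index at least $2\sqrt{1.5\ln t}$. No allocation exceeds this index by more than $1+\sqrt{1.5\ln t}$, so the oracle may keep returning the all-zero allocation. The regret at $T=K^2/4$ is then $\Omega(K^2)$. Thus Eq.~\eqref{eq:old} should be read with $Q\ge K$, while Theorem~\ref{thm:upper} needs no such restriction.

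\section{Lower Bounds for Discrete Resource Allocation}\label{sec:lower}

We now show that $\Psi(T)$ cannot be improved. All instances in this section have independent resources and Bernoulli rewards.

\begin{theorem}\label{thm:lower}
Fix $K$, $Q$, $\A$ and any algorithm, which may be randomized and may know $T$.
\begin{enumerate}
\item For every $T\ge1$, some instance has $\Reg(T)\ge\Psi(T)/166$.
\item Suppose the levels are integer, $Q\le K(N-1)/2$ and $T\ge K\Gamma N^2$. Then some instance in which every $f_k(\cdot,x)$ is nondecreasing has $\Reg(T)\ge\Psi(T)/500$.
\end{enumerate}
\end{theorem}

Part 2 says that, for long horizons, knowing that more budget never hurts does not change the rate. Some restriction on $Q$ is needed there, since the monotone problem is trivial when $Q=K(N-1)$. Theorems~\ref{thm:upper} and~\ref{thm:lower} together give our main result.

\begin{corollary}\label{cor:main}
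For all $K$, $Q$, $\A$ and $T$,
\[
\Psi(T)/166\ \le\ \Reg^*(T)\ \le\ 84\,\Psi(T).
\]
For integer levels, with $m=\min\{K,Q\}$ and universal constants,
\[
\Reg^*(T)=\Theta\Big(\min\big\{mT,\ \sqrt{KQT\Lambda}\big\}\Big),\qquad
\Lambda=1+\ln_+\min\Big\{\frac{m(N-1)}{Q},\ \frac{m^2T}{KQ}\Big\}.
\]
If also $N=Q+1$ and $T\ge\max\{K,Q\}$, then $\Reg^*(T)=\Theta\big(\sqrt{KQT(1+\ln m)}\big)$.
\end{corollary}

Up to a constant factor, $\Lambda$ counts the dyadic ranges of levels above the fair share that can be learned in $T$ rounds. Each range adds about $KQT$ to the square of the regret. When the budget does not bind, $Q=K(N-1)$ gives $\Lambda=1$, and we recover the rate of $K$ separate $N$-armed bandits.

\section{Online Allocation with Independent Resources}\label{sec:indep}

With independent resources and $\alpha=\beta=1$, the coefficient of $\ln T$ need not contain the action size~\cite{wagenmaker}. We show that this is compatible with the minimax rate. PE-DRA (Alg.~\ref{alg:pe}) runs standard phased elimination with a Kiefer--Wolfowitz design~\cite[Ch.~21--22]{book}. It switches to MOSS-DRA when a running bound on its regret would exceed $\Psi(T)$. We identify an allocation with the set of its $K$ arms, and with the indicator vector of this set. PE-DRA needs to know $T$, and we make no claim about its running time.

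\begin{algorithm}[t]
\caption{PE-DRA (halts after $T$ rounds)}\label{alg:pe}
\begin{algorithmic}[1]
\STATE $\X_0\leftarrow\X$, $F\leftarrow\ln(2T^2|\X|)$.
\FOR{$\ell=0,1,\dots$}
\STATE If $|\X_\ell|=1$, play its element in all remaining rounds.
\STATE Let $S_\ell$ be the set of arms used in $\X_\ell$. Put $d_\ell=|S_\ell|$, $\eta_\ell=K2^{-\ell}$, $n_\ell=32d_\ell F/\eta_\ell^2$, $g_\ell=(n_\ell+d_\ell)\eta_\ell$.
\STATE If $g_0+\dots+g_\ell>\Psi(T)$, run a fresh copy of MOSS-DRA with an exact oracle in all remaining rounds.
\STATE Let $\bm x$ maximize $\sum_{i\in S_\ell}\ln x_i$ over the convex hull of $\X_\ell$. Write it as a convex combination $\sum_{\ba}\omega_{\ba}\ba$ of at most $d_\ell$ elements of $\X_\ell$.
\STATE Play each $\ba$ for $\lceil\omega_{\ba}n_\ell\rceil$ rounds. Let $\hat{\vmu}$ be the empirical means of this phase.
\STATE $\X_{\ell+1}\leftarrow\{\ba\in\X_\ell:\ r(\ba,\hat{\vmu})\ge\max_{\ba'\in\X_\ell}r(\ba',\hat{\vmu})-\eta_\ell/4\}$.
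\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:pe}
With independent resources, PE-DRA satisfies $\Reg(T)\le87\,\Psi(T)$. If the optimal allocation is unique, it also satisfies $\Reg(T)\le87\,G$, where
\[
G=\sum_{(k,a)\in S}\frac{128\ln(2T^2|\X|)}{\Delta^{k,a}_{\min}}+2K^2N.
\]
Conversely, for all $K$, $Q$ and $\A$, there is an instance with independent resources and a unique optimum on which
\[
\liminf_{T\to\infty}\frac{\Reg(T)}{\ln T}\ge\frac1{43}\sum_{(k,a)\in S}\frac1{\Delta^{k,a}_{\min}}
\]
for every algorithm whose regret is at most $T^{o(1)}$ on each such instance.
\end{theorem}

\section{Conclusion and Future Work}\label{sec:conclusion}

We determined the minimax regret of online discrete resource allocation up to universal constants, for every level set and horizon. The rate is governed by the sum of the capacities of the levels, and an index algorithm attains it with one oracle call per round.

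Several questions remain. Our constants are far apart, and we have not tried to optimize them. We do not know whether one oracle call per round suffices for both guarantees of Theorem~\ref{thm:pe}. Finally, our hard instances pay a reward at level $0$, as the model permits. If $f_k(0,\cdot)=0$ is known and $Q\ll K$, a smaller rate may be possible.

\clearpage
\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:upper}}

\begin{fact}[Hoeffding's maximal inequality~\cite{hoeffding}]\label{fact:h}
Let $Y_1,\dots,Y_n$ be independent, with $Y_j$ taking values in an interval of length $l_j$. For $x>0$,
\[
\Pr\Big\{\max_{s\le n}\sum_{j\le s}(Y_j-\E Y_j)\ge x\Big\}\le\exp\Big(-2x^2\Big/\sum_{j\le n}l_j^2\Big).
\]
\end{fact}

\begin{proof}[Proof of Lemma~\ref{lem:tol}]
(a) We have $\Psi(H)/\sqrt H=\max_b\min\{\sqrt Hc_b,\sqrt{K\Gamma_b}\}$. This is nondecreasing in $H$ and at most $\sqrt{K\Gamma}$. The smallest positive level contributes $\min\{\sqrt Hm,\sqrt{Km}\}\ge m$. The last claim follows from $c_a\le m$.

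(b) Since $1/c_a\le1/K+a/Q$ for $a>0$, we have $\sum_{k:a_k>0}1/c_{a_k}\le2$.

(c) A level $a>0$ has $\epsilon_a<1$ exactly when $Hc_a>\Psi(H)$. Such levels form an initial segment of $\A_+$. Suppose it is nonempty, with largest element $b$. Then Eq.~\eqref{eq:psi} forces $\sqrt{KH\Gamma_b}\le\Psi(H)$. The quantity in (c) equals $KH\Gamma_b/\Psi(H)\le\Psi(H)$.
\end{proof}

Fix an arm with mean $\mu$. The decision to play it in round $t$ is independent of that round's draw. Hence its successive rewards form an i.i.d.\ sequence, which we extend by independent draws after its last play. Let $\hat\mu_s$ be the mean of the first $s$ rewards, with $\hat\mu_0=0$. We use these sequences only one arm at a time, so dependence between arms plays no role.

\begin{lemma}\label{lem:arm}
For $\epsilon>0$, let $U_s=\min\{1,\hat\mu_s+\rho(s,\epsilon)\}$ and $Z=\sup_{s\ge0}(\mu-U_s)_+\in[0,1]$. Then
\begin{enumerate}
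\item[(a)] $\E Z\le3\epsilon$, $\E Z^2\le8\epsilon^2$ and $\E Z^3\le32\epsilon^3$;
\item[(b)] $\sum_{s\ge1}\E(\pm(\hat\mu_s-\mu)-x)_+\le\I\{x<1\}/(2x)$ for every $x>0$ and either sign;
\item[(c)] $\sum_{s\ge0}\E(U_s-\mu-\epsilon)_+\le6\,\I\{\epsilon<1\}/\epsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fix $x>0$, and let $L_j=\ln_+(1/(2^{j+1}\epsilon^2))$ and $u_j=2^jx^2$. If $Z>x$, then for some $j\ge0$ and $2^j\le s<2^{j+1}$,
\[
s(\mu-\hat\mu_s)>s\rho(s,\epsilon)+sx\ge\sqrt{2^{j+1}L_j}+2^jx.
\]
For fixed $j$, Fact~\ref{fact:h} with $n=2^{j+1}$ bounds the probability of this event by
\[
e^{-2L_j-u_j}\le4(\epsilon/x)^4u_j^2e^{-u_j}.
\]
Since $u^2e^{-u}\le\frac83\int_{u/2}^uye^{-y}\,dy$, we have $\sum_ju_j^2e^{-u_j}\le8/3$. Therefore $\Pr\{Z>x\}\le\min\{1,(2\epsilon/x)^4\}$. Integration gives $\E Z^p\le\frac4{4-p}(2\epsilon)^p$ for $p=1,2,3$.

(b) The sum vanishes if $x\ge1$. By Fact~\ref{fact:h}, it is always at most
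\[
\int_x^\infty\sum_{s\ge1}e^{-2sy^2}\,dy\le\int_x^\infty\frac{dy}{2y^2}=\frac1{2x}.
\]

(c) The sum vanishes if $\epsilon\ge1$. Otherwise the term $s=0$ is at most $1\le1/\epsilon$. For $s\ge1$, we have $(U_s-\mu-\epsilon)_+\le\rho(s,\epsilon)+(\hat\mu_s-\mu-\epsilon)_+$. As $\rho$ is nonincreasing in $s$,
\[
\sum_{s\ge1}\rho(s,\epsilon)\le\frac{\sqrt2}{\epsilon}\int_0^1\sqrt{\frac{\ln(1/u)}u}\,du=\frac{2\sqrt\pi}\epsilon.
\]
Part (b) and $1+2\sqrt\pi+1/2<6$ complete the proof.
\end{proof}

We call the rounds $H\le t<2H$ with $t\le T$ \emph{epoch $H$}, where $H\le T$ is a power of two. Fix an optimal allocation $\ba^*$, and define
\[
J=\{k:a_k^*>0\},\qquad I_t=J\cup\{k:a_{k,t}>0\}.
\]
Note that $|J|\le m$. In epoch $H$, let $Z_k$ be the variable $Z$ of Lemma~\ref{lem:arm} for arm $(k,a_k^*)$ and tolerance $\epsilon_{a_k^*}(H)$. Below, $\hat{\vmu}$, $\bar{\vmu}$ and $\bv$ are the values used to choose $\ba_t$.

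\begin{lemma}\label{lem:round}
In every round, $r(\ba_t,\bv)\ge0$. If the oracle succeeds, then $r(\ba_t,\bv)\ge\alpha\,\opt(\bv_+)$. Moreover, for all $\gamma\in[0,1]$,
\begin{align}
\gamma\,\opt(\vmu)-r(\ba_t,\vmu)\le{}&\big[\gamma\,\opt(\bv_+)-r(\ba_t,\bv)\big]
+\sum_{k\in I_t}\big[Z_k+\bar\mu_{k,a_{k,t}}-\mu_{k,a_{k,t}}\big]\nonumber\\
&+(1-\gamma)\sum_{k\notin I_t}(\hat\mu_{k,0}-\mu_{k,0}).\label{eq:round}
\end{align}
\end{lemma}

\begin{proof}
Since $v_{k,0}=\hat\mu_{k,0}\ge0$, the reset makes $r(\ba_t,\bv)$ at least the $\bv_+$-value of the oracle's output. This proves the first two claims. Next, $r(\ba^*,\bv)\le\opt(\bv_+)$. So the left side of Eq.~\eqref{eq:round} minus the first bracket is at most
\[
\sum_k\big[\gamma(\mu_{k,a_k^*}-v_{k,a_k^*})+(v_{k,a_{k,t}}-\mu_{k,a_{k,t}})\big].
\]
The $k$th term equals $\gamma(\mu_{k,a_k^*}-\bar\mu_{k,a_k^*})+(\bar\mu_{k,a_{k,t}}-\mu_{k,a_{k,t}})-(1-\gamma)\lambda_k$, which gives the stated bound for $k\in I_t$. For $k\notin I_t$, both levels are $0$ and the term equals $(1-\gamma)(\hat\mu_{k,0}-\mu_{k,0})$.
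\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}, part 1]
Let $O_t$ indicate that the oracle succeeds in round $t$. Since $r(\ba_t,\vmu)\ge O_t(\alpha\,\opt(\vmu)-\Delta_{\ba_t})$, we have
\[
\Reg_{\alpha,\beta}(T)\le\E\sum_{t\le T}O_t\Delta_{\ba_t}.
\]
Consider a round with $O_t=1$ and $\Delta_{\ba_t}>0$. Let $e_k$ be the error $\hat\mu-\mu$ of arm $(k,a_{k,t})$, let $\rho_k$ be the minimum of $1$ and its radius, and let $W=\sum_kZ_k$. Lemma~\ref{lem:round} with $\gamma=\alpha$ gives
\[
\Delta_{\ba_t}\le W+\sum_k(e_k)_++\sum_{k\in I_t}\rho_k.
\]
Put $w_a=\max\{1/K,a/Q\}$ for $a\in\A$, so that $w_a=1/c_a$ for $a>0$. Then $\sum_kw_{a_{k,t}}\le2$ and $\sum_{k\in I_t}1/c_{a_{k,t}}\le2+|J|/m\le3$. Also, $\Delta_{\ba_t}\ge\Delta_{\min}^{k,a_{k,t}}\ge\Delta_{\min}$ for every $k$. Subtracting $(\frac18+\frac18+\frac14)\Delta_{\ba_t}$ from both sides yields
\begin{equation}\label{eq:three}
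\frac{\Delta_{\ba_t}}2\le\Big(W-\frac{\Delta_{\min}}8\Big)_+
+\sum_k\Big(e_k-\frac{w_{a_{k,t}}\Delta_{\min}}{16}\Big)_+
+\sum_k\Big(\rho_k-\frac{\Delta_{\min}^{k,a_{k,t}}}{12c_{a_{k,t}}}\Big)_+.
\end{equation}
We sum each of the three terms over the rounds.

For the first term, Minkowski's inequality and Lemmas~\ref{lem:tol} and~\ref{lem:arm}(a) give, in epoch $H$,
\[
(\E W^3)^{1/3}\le32^{1/3}\,\frac{2\sqrt{K\Gamma}+K}{\sqrt H}\le\frac\sigma{\sqrt H},\qquad\sigma^2=51K(K+\Gamma).
\]
Let $x=\Delta_{\min}/8$. Since $(W-x)_+\le\min\{W,W^3/x^2\}$, the epoch contributes at most $\min\{\sigma\sqrt H,\ \sigma^3/(x^2\sqrt H)\}$ in expectation. Splitting the sum over epochs at $\sqrt H=\sigma/x$ gives two geometric series with ratio $2^{-1/2}$. Their total is at most $7\sigma^2/x=2856K(K+\Gamma)/\Delta_{\min}$.

For the second term, each arm is played at most once with any given count $s$, and its error is nonpositive at $s=0$. By Lemma~\ref{lem:arm}(b), the expected total is at most
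\[
\sum_{(k,a)\in S}\frac8{w_a\Delta_{\min}}=\frac{8K(K+\Gamma)}{\Delta_{\min}}.
\]

For the third term, all tolerances are at least $T^{-1/2}$, so the radius at count $s\ge1$ is at most $\sqrt{2\ln T/s}$. With $y=\Delta^{k,a}_{\min}/(12c_a)$, arm $(k,a)$ contributes at most
\[
1+\int_0^\infty\Big(\sqrt{2\ln T/s}-y\Big)_+ds=1+\frac{2\ln T}y=1+\frac{24c_a\ln T}{\Delta^{k,a}_{\min}}.
\]
Adding the three totals and doubling proves the bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}, part 2]
Take $\gamma=\alpha\beta$ in Lemma~\ref{lem:round}. By the first two claims of that lemma, the first bracket of Eq.~\eqref{eq:round} has nonpositive conditional expectation.

We next bound the expected sum over $k\in I_t$ within epoch $H$. Write $\Psi=\Psi(H)$, and let $\underline\epsilon=\Psi/(Hm)$ be the tolerance of the smallest positive level. Lemma~\ref{lem:tol}(c) implies
\begin{equation}\label{eq:small}
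K\,\I\{\underline\epsilon<1\}/\underline\epsilon\le\Psi.
\end{equation}
There are four kinds of terms.
\begin{enumerate}
\item \emph{$Z_k$ with $k\in J$.} By Lemmas~\ref{lem:arm}(a) and~\ref{lem:tol}(b), these contribute at most $3H\sum_{k\in J}\epsilon_{a_k^*}\le6\Psi$.

\item \emph{$Z_k$ with $k\in I_t\setminus J$.} There are at most $m$ such terms per round. Since $Z_k\le1$, we have $Z_k\le\underline\epsilon+\I\{\underline\epsilon<1\}Z_k^2/(4\underline\epsilon)$. For $k\notin J$, $\E Z_k^2\le8/H$. By Eq.~\eqref{eq:small}, the contribution is at most
\[
Hm\underline\epsilon+H\sum_{k\notin J}\frac{\I\{\underline\epsilon<1\}\,\E Z_k^2}{4\underline\epsilon}\le3\Psi.
\]

\item \emph{$\bar\mu-\mu$ at a positive level $a$.} We use $\bar\mu-\mu\le\epsilon_a+(\bar\mu-\mu-\epsilon_a)_+$. The tolerances add up to at most $2\Psi$ by Lemma~\ref{lem:tol}(b). Each arm is played at most once with any given count, so the remainders add up to at most $6\Psi$ in expectation by Lemmas~\ref{lem:arm}(c) and~\ref{lem:tol}(c).

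\item \emph{$\bar\mu-\mu$ at level $0$.} Such a term occurs only for $k\in J$. The same splitting gives at most $m(H\epsilon_0+6/\epsilon_0)=7m\sqrt H\le7\Psi$.
\end{enumerate}
The epoch contributes at most $24\Psi(H)\le24\Psi(T)\sqrt{H/T}$, by Lemma~\ref{lem:tol}(a). All epochs together contribute at most $24\Psi(T)/(1-2^{-1/2})\le82\Psi(T)$.

It remains to bound the last sum in Eq.~\eqref{eq:round}, which we do over all $T$ rounds at once. Now let $\underline\epsilon=\Psi(T)/(Tm)$, so that Eq.~\eqref{eq:small} holds with $\Psi=\Psi(T)$. Fix $k\notin J$. Then $k\notin I_t$ exactly when arm $(k,0)$ is played. Let $n_k$ be the number of these rounds. Let $\zeta_s=\hat\mu_s-\mu_{k,0}$ be the error of this arm after $s\ge1$ samples, and set $\zeta_0=0$, which is at least the true initial error. The errors of resource $k$ sum to at most
\[
\sum_{s=0}^{n_k-1}\zeta_s=\sum_{s=0}^{T-1}\zeta_s+\sum_{s=n_k}^{T-1}(-\zeta_s)
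\le\sum_{s=0}^{T-1}\zeta_s+(T-n_k)\,\underline\epsilon+\sum_{s\ge1}(-\zeta_s-\underline\epsilon)_+.
\]
The first sum on the right has mean zero, and $\sum_k(T-n_k)\le mT$. By Lemma~\ref{lem:arm}(b) and Eq.~\eqref{eq:small}, the expected total over $k\notin J$ is at most $\frac32\Psi(T)$. As $0\le1-\gamma\le1$, the regret is at most $84\Psi(T)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

\begin{fact}[Change of measure~{\cite[Ch.~14--15]{book}}]\label{fact:kl}
Consider two instances with independent resources and Bernoulli rewards that differ only in the mean of one arm. Suppose that the two means lie in $[1/4,3/4]$ and differ by $2\delta$. Let $P,P'$ be the laws of the first $T$ rounds, and let $\tau$ be the expected number of plays of that arm under $P$. By the chain rule and $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$,
\[
\mathrm{KL}(P,P')\le\tfrac{64}3\delta^2\tau.
\]
For every event $E$, the Pinsker and Bretagnolle--Huber inequalities state that
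\[
|P(E)-P'(E)|\le\sqrt{\mathrm{KL}(P,P')/2},\qquad P(E)+P'(E^c)\ge\tfrac12e^{-\mathrm{KL}(P,P')}.
\]
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We prove both parts with one random instance. Let $b$ attain the maximum in Eq.~\eqref{eq:psi}. For $a\in\A_+$ with $a\le b$, set
\[
p_a=\frac{c_a^2}{4K\Gamma_b},\qquad\delta_a=\frac{\Psi(T)}{8Tc_a}.
\]
The inequalities $c_a\le K$, $ac_a\le Q$, $\Psi(T)\le Tc_b$ and $\Psi(T)^2\le KT\Gamma_b$ give, respectively,
\begin{equation}\label{eq:prior}
\sum_ap_a\le\frac14,\qquad K\sum_aap_a\le\frac Q4,\qquad\delta_a\le\frac18,\qquad Tp_a\delta_a^2\le\frac1{256}.
\end{equation}
For part 1, let $K'=K$ and $\mu_a^0=1/2$. For part 2, let $K'=\lfloor K/2\rfloor$ and $\mu_a^0=\frac38+\frac a{4(N-1)}$. The assumptions of part 2 imply $K\ge2$, so $K'\ge K/3$.

Call $(k,a)$ \emph{perturbed} if $k\le K'$ and $0<a\le b$. For each perturbed arm, draw $\xi_{k,a}\sim\mathrm{Bernoulli}(p_a)$ independently, and let
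\[
\mu_{k,a}=\mu_a^0+\delta_a(2\xi_{k,a}-1).
\]
Every other arm has $\mu_{k,a}=\mu_a^0$. All means lie in $[1/4,3/4]$. The rewards are $f_k(a,X_k)=\I\{X_k\le\mu_{k,a}\}$, with $X_k$ independent and uniform on $[0,1]$. In part 2, $\delta_a\le\frac18\sqrt{K\Gamma/T}\le1/(8N)$, so each $f_k(\cdot,x)$ is nondecreasing.

Define
\[
h(\ba)=\sum_k(\mu_{k,a_k}-\mu^0_{a_k}),\qquad h^*=\max_{\ba\in\X}h(\ba),\qquad
V=K'\sum_ap_a\delta_a=\frac{K'}K\cdot\frac{\Psi(T)}{32T}.
\]
We claim that $\opt(\vmu)-r(\ba,\vmu)\ge h^*-h(\ba)$ for all $\ba\in\X$. In part 1 this is an equality. In part 2, $r(\ba,\vmu)\le\frac{3K}8+\frac Q{4(N-1)}+h(\ba)$, with equality if $\ba$ spends the whole budget. The last $K-K'$ resources do not affect $h$ and can absorb any integer amount up to $Q$. Hence some maximizer of $h$ spends the whole budget, and the claim follows.

\emph{The value of the optimum.} Let $\Xi$ be the set of arms that have $\xi_{k,a}=1$ and are the only such arm of their resource. Let $C=\sum_{(k,a)\in\Xi}a$. Partition $\Xi$ into as few groups of total cost at most $Q$ as possible. At most one group costs $Q/2$ or less, since two such groups could be merged. So there are at most $1+2C/Q$ groups. Each group, completed with zeros, is a feasible allocation. Therefore
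\[
h^*\ge\sum_{(k,a)\in\Xi}\frac{\delta_a}{1+2C/Q}.
\]
By Eq.~\eqref{eq:prior}, a perturbed arm $(k,a)$ lies in $\Xi$ with probability at least $3p_a/4$. This event is independent of the other resources, so $\E[C\mid(k,a)\in\Xi]\le Q+Q/4$. Jensen's inequality now gives
\[
\E h^*\ge\frac34\cdot\frac27\,V=\frac3{14}V.
\]

\emph{The value collected by the learner.} Fix a perturbed arm, and write $p=p_a$ and $\delta=\delta_a$. For $j\in\{0,1\}$, let $\tau_j$ be its expected number of plays given $\xi_{k,a}=j$. Apply Pinsker's inequality from Fact~\ref{fact:kl} conditionally on the other coordinates of $\xi$, and average using the concavity of the square root. Since the number of plays lies in $[0,T]$, we get $\tau_1\le\tau_0+T\delta\sqrt{32\tau_0/3}$. Using $p\le1/4$, the arm's contribution to $\E\sum_th(\ba_t)$ is
\[
\delta\big(p\tau_1-(1-p)\tau_0\big)
\le\delta\Big(pT\delta\sqrt{32\tau_0/3}-\frac{\tau_0}2\Big)
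\le\frac{16}3p^2T^2\delta^3\le\frac{Tp\delta}{48}.
\]
The second step maximizes over $\tau_0$, and the last uses Eq.~\eqref{eq:prior}. Summing over the perturbed arms gives $\E\sum_th(\ba_t)\le TV/48$.

The regret averaged over $\xi$ is thus at least
\[
\Big(\frac3{14}-\frac1{48}\Big)TV\ge\frac{K'}K\cdot\frac{\Psi(T)}{166}.
\]
Some value of $\xi$ has at least this regret, which proves both parts.
\end{proof}

\section{Proof of Corollary~\ref{cor:main}}

\begin{proof}
The first statement combines Theorems~\ref{thm:upper} and~\ref{thm:lower}. For integer levels, let
\[
q=Q/m\in[1,N-1],\qquad\nu=(N-1)/q,\qquad R=mT/\sqrt{KQT},\qquad y=\max\{1,\min\{\nu,R^2\}\}.
\]
Then $\Lambda=1+\ln y$, and $c_a=Q/\max\{a,q\}$ for $a\ge1$. It suffices to prove
\[
\tfrac14\min\{R,\sqrt\Lambda\}\le\Psi(T)/\sqrt{KQT}\le\min\{R,\sqrt\Lambda\}.
\]
For $x\in[a-1,a]$, we have $\max\{x,q\}\le\max\{a,q\}\le2\max\{x,q\}$. So $\Gamma_b/Q$ lies between one half of $\int_0^bdx/\max\{x,q\}$ and the whole integral. The integral equals $1+\ln(b/q)$ if $b\ge q$, and is at most $1$ otherwise.

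For the upper bound, fix $b$ and let $u=\max\{1,b/q\}\le\nu$. The term of $b$ in Eq.~\eqref{eq:psi}, divided by $\sqrt{KQT}$, is at most $\min\{R/u,\sqrt{1+\ln u}\}\le R$. If $u>R$, it is at most $1\le\sqrt\Lambda$. If $u\le R$, then $u\le y$ and it is again at most $\sqrt\Lambda$.

For the lower bound, take $u=y^{1/4}\le\nu$ and $b=\lceil uq\rceil\le N-1$. Then $\Gamma_b\ge\frac Q2(1+\ln u)\ge Q\Lambda/8$. As $b\le2uq$, we also have $Tc_b\ge\sqrt{KQT}\,R/(2u)$. If $R\le1$, then $u=1$. If $R>1$, then $R\ge\sqrt y$, so $R/u\ge y^{1/4}\ge\sqrt{\Lambda/2}$. The lower bound follows in both cases.

Finally, if $N=Q+1$ and $T\ge\max\{K,Q\}$, then $\nu=m$ and $R^2=mT/\max\{K,Q\}\ge m$. Hence $\Lambda=1+\ln m\le R^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:pe}}

\begin{proof}
The convex hull of $\X_\ell$ lies in the hyperplane $\sum_ix_i=K$ of $\mathbb R^{S_\ell}$. By Carath\'eodory's theorem, the decomposition in Alg.~\ref{alg:pe} exists. The maximizer $\bm x$ has positive coordinates, and first-order optimality gives $\sum_{i\in\ba}1/x_i\le d_\ell$ for all $\ba\in\X_\ell$.

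Condition on the history before a phase that is completed. Its schedule is then fixed, and arm $i$ receives $s_i\ge n_\ell x_i$ samples. Because the resources are independent, $r(\ba,\hat{\vmu})$ is a sum of independent terms. Their squared ranges add up to $\sum_{i\in\ba}1/s_i\le d_\ell/n_\ell$. By Fact~\ref{fact:h},
\[
\Pr\big\{|r(\ba,\hat{\vmu})-r(\ba,\vmu)|>\eta_\ell/8\big\}\le2e^{-F}=\frac1{T^2|\X|}.
\]
Let $\mathcal N$ be the event that no such deviation occurs for any completed phase $\ell$ and any $\ba\in\X_\ell$. There are at most $T$ completed phases, so $\Pr\{\lnot\mathcal N\}\le1/T$. On $\mathcal N$, induction shows that every optimal allocation survives and that all gaps in $\X_\ell$ are at most $\eta_\ell$. Indeed, gaps are at most $K=\eta_0$, and a survivor of phase $\ell$ has gap at most $\eta_\ell/4+2\eta_\ell/8=\eta_{\ell+1}$. Phase $\ell$ lasts at most $n_\ell+d_\ell$ rounds, so its regret is at most $g_\ell$.

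Suppose that the optimum is unique, $\mathcal N$ holds, and $|\X_\ell|\ge2$. For $j\le\ell$, let $M_j$ count the arms with $\Delta^{k,a}_{\min}\le\eta_j$. Every arm of a suboptimal element of $\X_j$ is counted. Thus $M_j\ge K$ and $d_j\le M_j+K\le2M_j$. Since $\sum_{j:\eta_j\ge\Delta}1/\eta_j\le2/\Delta$ for every $\Delta>0$,
\begin{equation}\label{eq:G}
\sum_{j\le\ell}g_j\le64F\sum_{j\le\ell}\frac{M_j}{\eta_j}+KN\sum_{j\le\ell}\eta_j\le G.
\end{equation}
If the optimum is not unique, we set $G=\infty$. Let $\Phi=\min\{\Psi(T),G\}$.

On $\mathcal N$, the elimination phases cost at most $\Phi$, by the switching rule and Eq.~\eqref{eq:G}. Playing a sole survivor costs nothing. If the algorithm switches on $\mathcal N$, then Eq.~\eqref{eq:G} gives $\Psi(T)<G$. The event $\mathcal N$ is determined before the switch, so by Theorem~\ref{thm:upper} the later rounds have conditional expected regret at most $84\Psi(T)=84\Phi$. Two allocations differ in at most $\min\{K,2m\}\le2\Phi$ coordinates, so $\lnot\mathcal N$ contributes at most $2\Phi$ to the expected regret. In total, $\Reg(T)\le87\Phi$.

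For the converse, we use the standard argument of~\cite{lai} and~\cite[Ch.~16]{book}. Fix $\Delta\in(0,1/4]$, and take Bernoulli rewards with $\mu_{k,0}=1/2$ and $\mu_{k,a}=1/2-\Delta$ for $a>0$. The all-zero allocation is the unique optimum, and $\sum_{k,a}1/\Delta^{k,a}_{\min}\le KN/\Delta$. The regret is $\Delta\sum_i\tau_i$, where $i$ ranges over the $K(N-1)$ arms with a positive level and $\tau_i$ is the expected number of plays of $i$.

Raise the mean of one such arm $i$ to $1/2+\Delta$. The new instance has a unique optimum, and every allocation without $i$ has gap at least $\Delta$. Let $\Reg'(T)$ be its regret. Applying Fact~\ref{fact:kl} to the event that $i$ is played at least $T/2$ times gives
\[
\Reg(T)+\Reg'(T)\ge\frac{T\Delta}4\exp\Big(-\frac{64}3\Delta^2\tau_i\Big).
\]
The left side is at most $T^{o(1)}$, so $\liminf_T\tau_i/\ln T\ge3/(64\Delta^2)$. Summing over $i$ and using $N\ge2$,
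\[
\liminf_{T\to\infty}\frac{\Reg(T)}{\ln T}\ge\frac{3K(N-1)}{64\Delta}\ge\frac{KN}{43\Delta}.\qedhere
\]
\end{proof}

\end{document}
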